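# Discretized local independence graphs are undecidable

Claude

*Autonomous unpublished manuscript*

**ABSTRACT:**

A composable Markov process with arbitrary time-varying intensities is observed completely at two points in time. We ask which restrictions its local independence graph places on the observed transition matrix. For one fixed tree with four vertices and fixed, sufficiently large finite state spaces, no algorithm decides whether a given polynomial inequality is such a restriction. Nor does any algorithm decide whether a given rational matrix can be fitted with arbitrary precision. Indeed, every effectively closed subset of a cube is the intersection of the closure of such a model with an affine copy of that cube. Hence the discretized model cannot in general be reduced to a classical graphical model, even with finitely many finite-valued hidden variables. In contrast, the model is semialgebraic if the graph is acyclic and all components can only move upwards.

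## 1 Introduction

This paper studies what a local independence graph says about panel data. Local independence was introduced by Schweder (1970) for composable finite Markov processes, and Didelez (1999) represented it by directed graphs. The time-homogeneous versions are also known as continuous time Bayesian networks (Nodelman et al., 2002). For continuous observation the meaning of these graphs is well understood (Didelez, 2008; Mogensen and Hansen, 2020).

Many processes, however, are seen only at discrete times. Didelez (1999, Section 4.2) sets out to describe the discretized process by a classical graph, and finds that many independences are lost. Aalen et al. (2016) discuss the consequences for causal analysis. One may still hope for a complete description by adding hidden variables or inequality constraints. For classical models with finite state spaces, all such constraints can in principle be computed by quantifier elimination (Geiger and Meek, 1999).

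We show that this is impossible for local independence graphs. It is enough to consider a binary covariate which acts on two multistate outcomes through a binary mediator. Nothing is assumed about the time-varying intensities beyond the graph and continuity. For a fixed, sufficiently large number of outcome states, the validity of polynomial inequalities on the model is undecidable (Theorem 4.4), and so is membership in its closure (Corollary 4.3). The second fact follows from a universality theorem (Theorem 4.2).

Without a graph, our question is the embedding problem for inhomogeneous Markov chains (Goodman, 1970). Johansen (1973) showed that interior embeddable matrices are finite products of elementary ones. For three states, Robert (2026) bounds the number of factors, so that the embeddable matrices form a semialgebraic set. The homogeneous problem is NP-hard (Cubitt et al., 2012). Undecidability is known for inequalities between graph densities (Hatami and Norine, 2011) and between subword counts (Seki, 2012), and for conditional independence implication when the number of variables and their ranges are unbounded (Li, 2023). In our result the graph and the state spaces are fixed, and all components are observed.

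The proofs borrow several ideas. The passage from Diophantine equations to sine functions is due to Richardson (1968). Forcing a curve by finitely many iterated integrals, in particular a straight line by integrals of length three, appears in Hàn et al. (2022). Turning an infinite discrete set into undecidable inequalities follows Hatami and Norine (2011). The main new step is Proposition 3.2. It shows that the missing edges of a graph alone can force a composable process to follow a prescribed system of differential equations.

Section 2 defines the discretized model and treats non-recurrent events. Section 3 encodes curves in transition matrices. Section 4 derives the main results, and Section 5 discusses their scope.

## 2 Discretized local independence models

Let $G=(V,E)$ be a directed graph, $\mathcal S=\prod_{j\in V}\mathcal S_j$ a finite state space, and $\mathrm{cl}(j)=\mathrm{pa}(j)\cup\{j\}$. A *composable finite Markov process (CFMP)* with local independence graph $G$ changes one component at a time. Component $j$ moves to $y_j'$ with an intensity $\alpha^j_t(\mathbf y_{\mathrm{cl}(j)};y'_j)$ which is continuous in $t\in[0,\tau]$.

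**Definition 2.1** *Discretized model*

The *discretized model* $\mathcal P(G,\mathcal S)$ is the set of transition matrices from time $0$ to time $\tau$ of all CFMPs on $\mathcal S$ with local independence graph $G$. //

By Liouville's formula, the transition matrix $P$ of a finite Markov process satisfies

$$-\log\det P=\sum_{y\ne y'}\int_0^\tau\alpha_t(y;y')\,dt. \tag{1}$$

**Definition 2.2** *Elementary matrix*

A *move* $e=(j,\mathbf y_{\mathrm{cl}(j)},y'_j)$, $y_j'\neq y_j$, sets component $j$ to $y'_j$ in every state that agrees with $\mathbf y_{\mathrm{cl}(j)}$ and fixes all other states. If $M_e$ is the stochastic matrix of this map, then $(1-p)I+pM_e$, $p\in[0,1]$, is an *elementary matrix*. //

A product of elementary matrices with all $p<1$ belongs to $\mathcal P(G,\mathcal S)$, since each factor can be given its own time interval. If $p=1$ is allowed, the product belongs to the closure. Conversely, by Euler approximation, every element of $\mathcal P(G,\mathcal S)$ is a limit of such products.

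An elementary matrix is one step of a composable Markov chain in the sense of Didelez (1999, Section 4.1), and such a chain is described by a classical DAG. A bound on the number of factors therefore gives the desired reduction. For non-recurrent events on an acyclic graph there is such a bound.

**Proposition 2.3** *Non-recurrent events*

Let $G$ be acyclic, let each $\mathcal S_j$ be linearly ordered, and allow only upward moves. There is an $N$ such that the transition matrices of these CFMPs are exactly the products of $N$ elementary matrices of upward moves with $p<1$. In particular, they form a semialgebraic set. //

Proof:

Consider a finite product. Sort its moves by a topological order of their components, and within a component by the state that is left. Let $e$ be the first move. No move of the product leads into the set of states on which $e$ acts, and once $e$ has been attempted the state is outside this set. So only the first attempt at $e$ matters.

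If the factors belonging to $e$ have parameters $p_1,\dots,p_r$, the product is therefore a mixture of $r+1$ matrices which do not depend on these parameters. The weights are $p_k\prod_{l<k}(1-p_l)$ and $\prod_l(1-p_l)$, and they range over all probability vectors. By Carathéodory's theorem, $|\mathcal S|^2+1$ factors belonging to $e$ suffice.

The stretches between these factors involve fewer distinct moves, so induction gives a bound $N$. By compactness the bound extends to limits of products, and (1) excludes $p=1$. $\square$

We shall see that one recurrent binary component changes the picture completely.

**Example:** Consider four components $Z,U,X,X'$ with the graph in Figure 1. Let $Z$ and $U$ take values in $\{0,1\}$, and let $X$ and $X'$ have $m$ states each. We denote this discretized model by $\mathcal P_m$ and its closure by $\overline{\mathcal P}_m$. //

$$\begin{array}{ccccc} Z&\longrightarrow&U&\longrightarrow&X\\ &&\downarrow&&\\ &&X'&&\end{array}$$

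Figure 1

## 3 Curves and transition matrices

Fix an integer $\Lambda\ge1$ and finitely many one-forms $\omega_j$ on $\mathbb R^{1+n}$ whose coefficients are rational polynomials in the coordinates $(\sigma,\eta_1,\dots,\eta_n)$.

**Definition 3.1** *Admissible curve*

Let $v\in[-\Lambda,\Lambda]^n$. An *admissible curve to $v$* is an absolutely continuous curve $(\sigma,\eta):[0,1]\to\mathbb R^{1+n}$ from $0$ to $(1,v)$ such that $\sigma$ is nondecreasing and each $\eta_i$ has total variation at most $\Lambda$. Its *defect* is $\max_{j,t}\left|\int_0^t\omega_j\right|$. //

**Proposition 3.2** *Encoding*

For every sufficiently large $m$ there are a constant $c$ and an injective affine map $v\mapsto P_v$ with rational coefficients such that, for all $v\in[-\Lambda,\Lambda]^n$, the matrix $P_v$ is stochastic and the following hold.

(a) If there is an admissible curve to $v$ with defect zero, then $P_v\in\overline{\mathcal P}_m$.

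(b) If some $P\in\mathcal P_m$ has Euclidean distance at most $\varepsilon$ from $P_v$, then there is an admissible curve to $v$ with defect at most $c\,\varepsilon^{1/18}$. //

The proof occupies the rest of this section. The matrix $P_v$ will require that, whenever $U$ visits state $1$, the two outcomes append the same word to their current states. The probabilities of the resulting words are iterated integrals of a curve, and one of them measures the defect.

### 3.1 Construction of the matrices

Let $A=\{a_0,a_1^\pm,\dots,a_n^\pm\}$ and $\lambda=1+n\Lambda$. Define a probability vector on $A$ by

$$\xi^v_{a_0}=1/\lambda,\qquad \xi^v_{a_i^\pm}=(\Lambda\pm v_i)/(2\lambda).$$

A *monotone curve* is an absolutely continuous, coordinatewise nondecreasing curve $\xi$ in $\mathbb R^A$ from $0$ to a probability vector. If it ends at $\xi^v$, then

$$\sigma=\lambda\xi_{a_0},\qquad \eta_i=\lambda(\xi_{a_i^+}-\xi_{a_i^-})$$

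is an admissible curve to $v$. Every admissible curve arises in this way: take the Jordan decomposition of $\eta_i$ and add the same linear function to both parts.

Parametrize $\xi$ so that $\sum_a\xi_a(t)=t$, and put

$$\Phi(\xi)=\sum_j\int_0^1\Big(\int_0^t\omega_j\Big)^2dt .$$

The inner integrals are Lipschitz in $t$, uniformly in $\xi$. Hence the defect is $O(\Phi^{1/3})$. For a word $w=w_1\cdots w_l$ over $A$ let

$$S_w(\xi)=\int_{t_1<\dots<t_l}d\xi_{w_1}(t_1)\cdots d\xi_{w_l}(t_l).$$

This does not depend on the parametrization.

**Lemma 3.3** *Linearization*

There are an integer $L\ge1$, positive integers $c_w$ and positive rationals $\theta,\rho$ such that every monotone curve satisfies

$$\sum_{w\in A^L}c_wS_w(\xi)=\theta+\rho\,\Phi(\xi). \tag{2}$$

//

Proof:

A product of iterated integrals up to time $t$ is the sum of the iterated integrals over all shuffles of their words. So $\Phi$ is a fixed rational linear combination of the $S_w$. Repeated multiplication by $\sum_aS_a=1$ brings all words to a common length $L$. Now add a large multiple of $\sum_{w\in A^L}S_w=1/L!$ and clear denominators. $\square$

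Add to $A$ a clock letter $b$, a start letter $s$, and final letters $f_1,\dots,f_M$, where $M=\max_w c_w$. Call a word *plain* if it does not contain $b$ and has length at most $L+1$. Partition all words into the following classes:

- each plain word on its own, including the empty word $1$;
- the four classes $\{b\}$, $\{bb\}$, $Ab$ and $bA$;
- $D=AAb\cup bAA\cup bbA\cup Abb$;
- $T=\{swf_i: w\in A^L,\ i\le c_w\}$;
- the class $\partial$ of all remaining words.

Attaching a letter on either side of a word in $D$, $T$ or $\partial$ gives a word in $\partial$. For a word in $Ab$ or $bA$, the resulting class does not depend on the representative. Thus the classes form a finite monoid $\mathcal M$ with zero $\partial$.

We use three ideals of $\mathcal M$. Let $\mathcal I_0=\{\partial\}$. Let $\mathcal I_1$ consist of $\partial$ and the classes whose words contain a letter of $A$. Let $\mathcal I_2$ consist of $\partial$ and the classes whose words contain a letter outside $A$. Then $\mathcal I_1\cup\mathcal I_2=\mathcal M\setminus\{1\}$.

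The common state space $\Omega$ of $X$ and $X'$ consists of an absorbing state $\partial$, the pairs $(i,h)$ with $i\in\{0,1,2\}$ and $h\in\mathcal M\setminus\mathcal I_i$, and enough dummy states to make $|\Omega|=m$. The monoid acts on $\Omega$ by

$$(i,h)g=\begin{cases}(i,hg),&hg\notin\mathcal I_i,\\ \partial,&\text{otherwise,}\end{cases}$$

and every $g\ne1$ sends the dummy states to $\partial$. For $o=(0,1)$, the state $og$ determines $g$.

Define weights on $\mathcal M$ as follows, where $a\in A$:

$$\begin{gathered}W(1)=W(b)=W(s)=W(f_i)=1,\qquad W(a)=\xi^v_a,\qquad W(as)=W(f_ia)=0,\\ W(bb)=W(Ab)=W(bA)=\tfrac12,\qquad W(D)=\tfrac16+|A|^2K_2,\qquad W(T)=\theta.\end{gathered} \tag{3}$$

The remaining plain words $u$ have length at least two. We call them *padding words* and put $W(u)=K_{|u|}$. Finally, $W(\partial)$ is chosen so that $\mu_v=\kappa W$ has total mass one. The large integers $K_2,\dots,K_{L+1}$ and the small rational $\kappa>0$ are specified in the next subsection and do not depend on $v$.

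The matrix $P_v$ acts on the states of $(Z,U,X,X')$ by

$$\begin{aligned}(0,0,x,x')&\mapsto(0,0,x,x'),\\ (0,1,x,x')&\mapsto(0,1,\partial,\partial),\\ (1,u,x,x')&\mapsto(1,0,xg,x'g),\quad\text{where } g \text{ has law }\mu_v.\end{aligned} \tag{4}$$

This map is rational, affine and injective in $v$.

### 3.2 From curves to processes

Proof of Proposition 3.2 (a):

Let $\xi$ be a monotone curve to $\xi^v$ with $\Phi(\xi)=0$. We first obtain $\mu_v$ as the law of the time-ordered product of the points of a Poisson process with marks in $\mathcal M$. The process has five consecutive phases:

1. the padding words without $s$;
2. the letter $s$, with mass one;
3. the letters $a\in A$ with intensity measures $d\xi_a$, and $b$ with intensity measure $\sum_ad\xi_a$;
4. the letters $f_i$, with mass one each;
5. the padding words containing $s$, and $\partial$.

Outside phase 3, each intensity is constant within its phase. If $H$ is the total mass, the product equals $g\ne\partial$ with probability $e^{-H}\widetilde W(g)$. Here $\widetilde W(g)$ is the sum of the iterated integrals over all factorizations of $g$ into marks.

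For a padding word $u$, $\widetilde W(u)$ is the mass of $u$ plus a nonnegative term which involves only shorter plain words. That term is at most the exponential of their total mass. Choose $K_2,K_3,\dots$ successively to exceed these bounds. Then masses in $[0,K_{|u|}]$ can be chosen, in order of length, so that $\widetilde W(u)=K_{|u|}$.

The total mass used so far is bounded independently of $v$ and $\xi$. Choose $\kappa$ so small that $-\log\kappa$ exceeds this bound and $W(\partial)\geq0$. Give $\partial$ the positive mass which makes $e^{-H}=\kappa$.

It remains to check (3). The values for single letters and for $as$, $f_ia$, $bb$, $Ab$ and $bA$ are immediate. Single letters contribute $4\cdot\frac16$ to $\widetilde W(D)$. The only other contribution comes from a padding word in $AA$ followed by $b$. These padding words have total mass $|A|^2K_2-\frac12$, so $\widetilde W(D)=W(D)$.

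A word in $T$ begins with its only $s$ and is longer than any padding word. Its first factor cannot come from phase 5, because the next factor would contain $s$ again or be $\partial$. So its first factor is the letter $s$, and all later factors are single letters. By (2), $\widetilde W(T)=\sum_wc_wS_w(\xi)=\theta$.

By Euler approximation, $\mu_v$ is now a limit of finite convolutions of laws $(1-p)\delta_1+p\delta_g$, at least one of which has $g=\partial$. Such a convolution is realized by elementary matrices as follows. First reset $U$ to $0$ if $Z=1$. Then, for each factor in turn:

- if $Z=1$, move $U$ from $0$ to $1$ with probability $p$;
- if $U=1$, apply $x\mapsto xg$ to $X$ and then to $X'$;
- if $Z=1$, reset $U$ to $0$.

To perform the second operation by moves, order $\Omega$ by word length, with the dummy states first and $\partial$ last. Move each $x$ to $xg$ in decreasing order of $x$, so that nothing is moved twice.

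If $Z=0$, then $U$ is constant and either none or all of the maps are applied. The limit is therefore (4). $\square$

### 3.3 From processes to curves

For the converse, the process is arbitrary. Its intensities may be huge, $X$ and $X'$ may move in any direction, and $U$ may carry information from one operation to the next.

Proof of Proposition 3.2 (b):

The constants in $O(\cdot)$ do not depend on $v$ or $P$. We may assume that $\varepsilon$ is small, since the straight line to $(1,v)$ has bounded defect.

*Step 1: removing intensities.* The transition matrix of $Z$ is within $O(\varepsilon)$ of the identity. By (1), its integrated intensities are $O(\varepsilon)$, so setting them to zero changes $P$ by $O(\varepsilon)$. The same argument then applies to $U$ given $Z=0$, and after that to $X$ and $X'$ given $U=0$.

Since $Z$ is not a parent of $X$ or $X'$, these components now move only while $U=1$, also when $Z=1$. From now on we start with $Z=1$ and $U=0$.

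*Step 2: a deterministic sequence of maps.* For each transition $x\to\tilde x$ of $X$, take a Poisson process with the intensity of this transition given $U=1$. Do the same for $X'$. Take all these processes independent of each other and of $U$, and call the collection $\Pi$.

At each point of $\Pi$ at which $U=1$, apply to the relevant component the map that sends $x$ to $\tilde x$ and fixes all other states. This gives random maps $F,F':\Omega\to\Omega$ which are independent given the path of $U$. The pair $(F(x),F'(x'))$ has the law of $(X(\tau),X'(\tau))$ started at $(x,x')$.

Apply (4) to all starting pairs with $x=o$ or $x'=o$. It follows that, outside an event of probability $O(\varepsilon)$, both $F$ and $F'$ equal $x\mapsto x\Gamma$ for some $\Gamma\in\mathcal M$. Otherwise $\Gamma$ is left undefined. Its law is within $O(\varepsilon)$ of $\mu_v$.

Conditional independence gives

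$$\Pr(F(o)=F'(o)\mid U)\le\max_x\Pr(F(o)=x\mid U).$$

Hence there is a function $\gamma(U)$ of the path of $U$ with $\Pr(\Gamma=\gamma(U))=1-O(\varepsilon)$. Fix a realization of $\Pi$ for which this bound holds conditionally. Since $U$ is independent of $\Pi$, the law of $\Gamma$ is still within $O(\varepsilon)$ of $\mu_v$.

Number the points of this realization $1,\dots,N$ in time order, and let $U_k$ be the value of $U$ at point $k$. We say that a set of points has *label* $g$ if applying exactly these points gives $F=F'=(x\mapsto xg)$. Each point applies a non-injective map, so only the empty set has label $1$. Thus

$$\Pr(U_1=\dots=U_N=0)=\kappa+O(\varepsilon). \tag{5}$$

*Step 3: expansion into intervals.* Put $U_0=U_{N+1}=0$, and let $R_k$ be the transition matrix from $U_{k-1}$ to $U_k$. We have $R_k(0,0)>0$ by (5), and $\det R_k\ge0$ by (1). Put

$$\beta_k=\frac{R_k(0,1)}{R_k(0,0)},\qquad \beta'_k=\frac{R_k(1,0)}{R_k(0,0)},\qquad d_k=\frac{\det R_k}{R_k(0,0)^2}.$$

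Then $R_k(1,1)/R_k(0,0)=\beta'_k\beta_k+d_k$. Give the integer interval $[k,l]\subseteq[1,N]$ the nonnegative weight

$$\nu[k,l]=\beta_k\,d_{k+1}\cdots d_l\,\beta'_{l+1}.$$

A *family* is a set of disjoint, possibly adjacent, intervals. Its weight is the product of their weights. Expanding the factors $\beta_k'\beta_k+d_k$ shows that the probability of $\{k:U_k=1\}=I$, divided by the probability in (5), is the total weight of the families with union $I$.

Consequently, all families together have weight $O(1)$, and the intervals without a label have total weight $O(\varepsilon)$. The families containing such an interval also have weight $O(\varepsilon)$. Therefore, for each $g\in\mathcal M$,

$$\sum_{r\ge0}\ \sum_{\substack{J_1<\dots<J_r\\ \text{labels multiply to }g}}\nu(J_1)\cdots\nu(J_r)=W(g)+O(\varepsilon). \tag{6}$$

Here $J<J'$ means that $J$ lies entirely to the left of $J'$.

*Step 4: intervals of different kinds rarely meet.* We claim that

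$$\sum\nu(J)\nu(J')=O(\varepsilon), \tag{7}$$

where the sum is over intersecting intervals such that $J$ has a label outside $\mathcal I_1$ and $J'$ has a label outside $\mathcal I_2$.

First let $I\subseteq I'$ be intervals with a common endpoint and labels $g,g'$. We show that $g\in\mathcal I_i$ implies $g'\in\mathcal I_i$.

- Suppose the left endpoint is common. The map of $I$ identifies $(i,1)$ with $\partial$. The map of $I'$ begins with that of $I$, so it identifies them too. Hence $g'\in\mathcal I_i$.
- Suppose the right endpoint is common. Then $og'=xg$ for some $x\in\Omega$. So either $g'=\partial$ or $g'=hg$ for some $h$, and again $g'\in\mathcal I_i$.

Now let $J=[k,l]$ and $J'=[k',l']$ occur in (7). Suppose that $[k,l']$ and $[k',l]$ both have labels. The intersection $J\cap J'$ is one of these four intervals, and its label lies in $\mathcal I_1$ or $\mathcal I_2$. Moving one endpoint at a time shows that the labels of $J$ and $J'$ both lie in that ideal. This is a contradiction, so one of $[k,l']$ and $[k',l]$ has no label.

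Exchanging right endpoints is an involution on intersecting pairs, and

$$\nu[k,l]\,\nu[k',l']=\nu[k,l']\,\nu[k',l].$$

Thus (7) follows from Step 3.

*Step 5: intervals with labels in $A$ rarely meet.* By (6), the intervals with labels in $A$ have total weight $1+O(\varepsilon)$, and so do those with label $b$. Draw $J,J'$ from the former and $B,B'$ from the latter, independently and proportionally to $\nu$. Put

$$p_1=\Pr(J<B<J'),\qquad p_2=\Pr(B<J<B').$$

The families whose labels multiply to a word in $AA$ have weight $|A|^2K_2+O(\varepsilon)$. Adjoin an interval with label $b$ to such a family. By (7), the result is again a family, apart from cases of total weight $O(\varepsilon)$. It either has product $D$ or is of the type counted by $p_1$.

In the same way, adjoin an interval with label in $A$ to a family with product $bb$. The result has product $D$ or is counted by $p_2$. All families obtained in these two ways are distinct, so

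$$|A|^2K_2+\tfrac12\le W(D)+p_1+p_2+O(\varepsilon).$$

By (3), $p_1+p_2\ge\frac13-O(\varepsilon)$.

Let the *position* of a random interval be its left endpoint plus an independent uniform variable on $(0,1)$. Let $\phi$ and $\chi$ be the distribution functions of the positions of $J$ and $B$. Define $q_1\ge p_1$ and $q_2\ge p_2$ by requiring only that the positions be ordered. Integration by parts gives

$$q_1+q_2=\int\phi(1-\phi)\,d\chi+\int\chi(1-\chi)\,d\phi=\frac13-\int(\phi-\chi)^2d\chi.$$

Hence both $q_1-p_1$ and the last integral are $O(\varepsilon)$. By monotonicity that integral is at least $\frac13\sup|\phi-\chi|^3$, so $\sup|\phi-\chi|=O(\varepsilon^{1/3})$.

Let $\delta=\Pr(J\cap J'\ne\emptyset)$. Applying $\phi$ to the positions of $J$ and $J'$ gives independent uniform variables $V,V'$. If $J$ and $J'$ meet and the position of $B$ lies between theirs in the right order, the outcome is counted by $q_1$ but not by $p_1$. Therefore

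$$q_1-p_1\ \ge\ \tfrac12E\big(|V-V'|;\,J\cap J'\ne\emptyset\big)-O(\varepsilon^{1/3})\ \ge\ \delta^2/16-O(\varepsilon^{1/3}),$$

where we used $\Pr(|V-V'|\le\delta/4)\le\delta/2$. It follows that $\delta=O(\varepsilon^{1/6})$.

*Step 6: the curve.* Let $\xi_a(t)$ be the probability that $J$ has label $a$ and position at most $t$. This is a monotone curve, and it ends at $\xi^v+O(\varepsilon)$. For independent copies $J_1,\dots,J_L$ of $J$, the number $S_w(\xi)$ is the probability that their labels spell $w$ and their positions increase.

Draw also an interval $J_0$ with label $s$ and an interval $J_{L+1}$ with label $f_i$. Each of these labels has total weight $1+O(\varepsilon)$. By (6), (7) and $W(as)=W(f_ia)=0$, we have $J_0<J_1$ and $J_L<J_{L+1}$ with probability $1-O(\varepsilon)$. By Step 5, the intervals $J_1,\dots,J_L$ are disjoint with probability $1-O(\varepsilon^{1/6})$.

Sum over $w\in A^L$ and $i\le c_w$, and apply (6) with $g=T$. This gives

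$$\sum_wc_wS_w(\xi)\le\theta+O(\varepsilon^{1/6}).$$

A change of total variation $O(\varepsilon)$ in the measures $d\xi_a$ makes the endpoint exactly $\xi^v$ and alters each $S_w$ by $O(\varepsilon)$. Now (2) gives $\Phi(\xi)=O(\varepsilon^{1/6})$, so the defect is $O(\varepsilon^{1/18})$. $\square$

## 4 Undecidability

We use the theorem of Davis, Putnam, Robinson and Matiyasevich (Matiyasevich, 1993): every recursively enumerable subset of $\mathbb Z^l$ is the projection of the set of integer roots of a polynomial with integer coefficients.

### 4.1 Fitting a given matrix

A subset of $\mathbb R^d$ is *effectively closed* if its complement is the union of a recursively enumerable family of open balls with rational centres and radii. The Cantor set is an example.

**Lemma 4.1** *Effectively closed sets and differential equations*

Let $C\subseteq[0,1]^d$ be effectively closed. There are a polynomial vector field $Q$ on some $\mathbb R^n$ with integer coefficients and an injective rational affine map $v:[0,1]^d\to[0,1]^n$ such that the solution of

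$$\psi'=Q(\psi),\qquad\psi(0)=v(z) \tag{8}$$

behaves as follows. If $z\in C$, it exists for all $t\ge0$ and $|\psi_i(t)|\le1+t$. If $z\in[0,1]^d\setminus C$, it explodes in finite time. //

The proof follows the method of Richardson (1968) and is given in the appendix.

**Theorem 4.2** *Universality*

Let $C\subseteq[0,1]^d$ be effectively closed. For every sufficiently large $m$ there is an injective rational affine map $z\mapsto P^z$ from $[0,1]^d$ to the stochastic matrices such that

$$P^z\in\overline{\mathcal P}_m\iff z\in C.$$

//

Proof:

For $\sigma\in(0,1]$, the substitution $\eta=\sigma\,\psi(-\log\sigma)$ turns (8) into

$$\frac{d\eta}{d\sigma}=\frac\eta\sigma-Q\Big(\frac\eta\sigma\Big),\qquad \eta|_{\sigma=1}=v(z). \tag{9}$$

For $l\ge\max(1,\deg Q)$, the forms

$$\omega_i=\sigma^l\,d\eta_i-\sigma^l\big(\eta_i/\sigma-Q_i(\eta/\sigma)\big)\,d\sigma$$

have polynomial coefficients. If $z\in C$, the solution of (9) tends to $0$ as $\sigma\to0$. The variation of $\eta_i$ is $\int_0^\infty|\psi_i-Q_i(\psi)|e^{-t}dt$, which is bounded by an integer $\Lambda\geq1$ independent of $z$. Apply Proposition 3.2 to these data and put $P^z=P_{v(z)}$. Part (a) gives $P^z\in\overline{\mathcal P}_m$ for $z\in C$.

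Conversely, let $P^z\in\overline{\mathcal P}_m$. By part (b), there are admissible curves to $v(z)$ whose defects tend to zero. Parametrized at constant speed, they have a uniformly convergent subsequence. Line integrals converge under uniform convergence with bounded variation, so the limit is admissible and has defect zero.

Where $\sigma>0$, this curve satisfies $d\eta=(\eta/\sigma-Q(\eta/\sigma))\,d\sigma$. Thus $\eta$ is a function of $\sigma$ which solves (9) on all of $(0,1]$. The solution of (8) does not explode, and so $z\in C$. $\square$

Suppose panel data give the number of individuals for each pair of initial and final states, with every initial state represented. Consider the likelihood conditional on the initial states. The *deviance* of the graph is twice the difference between the saturated log-likelihood and the supremum of the log-likelihood over $\mathcal P_m$.

**Corollary 4.3** *No classical description*

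For every sufficiently large fixed $m$ the following hold.

(a) No algorithm decides whether a given rational matrix belongs to $\overline{\mathcal P}_m$, or whether the deviance for given panel data is zero.

(b) Neither $\mathcal P_m$ nor $\overline{\mathcal P}_m$ is semialgebraic. In particular, neither set is obtained, even up to closure, by marginalizing and conditioning in a conditional independence model for finitely many finite-valued variables. //

Proof:

Let $C$ consist of $0$ and all $1/k$ such that the $k$-th Turing machine does not halt. This set is effectively closed. By Theorem 4.2, $P^{1/k}\in\overline{\mathcal P}_m$ if and only if that machine does not halt. Clearing denominators turns $P^{1/k}$ into counts, and their deviance is zero exactly when $P^{1/k}\in\overline{\mathcal P}_m$. This proves (a).

The set $C$ is countably infinite and hence not semialgebraic. Closures and affine sections of semialgebraic sets are semialgebraic. So are the classical models in (b), by the Tarski–Seidenberg theorem. This proves (b). $\square$

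### 4.2 Constraints implied by the graph

The next result concerns the model itself and involves no closure.

**Theorem 4.4** *Undecidability of constraints*

For every sufficiently large fixed $m$, no algorithm decides, given a polynomial $f$ with rational coefficients in the transition probabilities, whether $f(P)\ge0$ for all $P\in\mathcal P_m$. //

Proof:

Apply the Diophantine representation to the halting set. It gives fixed $k$ and $d$ for which it is undecidable whether a nonzero integer polynomial $H$ of degree at most $d$ in $k$ variables has an integer root. After replacing each variable by a difference of two, we may assume that $H$ has either a root in positive integers or no integer root.

For $j=0,\dots,k$ take real coordinates $w_j,r_j$ and a complex coordinate $\zeta_j$. Use the forms

$$\sigma\,dw_j,\qquad d\big(|\zeta_j|^2+r_j^2-4\sigma^2\big),\qquad w_j\,d\zeta_j-i(\zeta_j+w_j)\,d\sigma,$$

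where the last is split into its real and imaginary parts. Let $\Lambda=k+3$. For $z=(z_0,\dots,z_k)\in[-\Lambda,\Lambda]^{k+1}$, let $v(z)$ be the endpoint with $w_j=z_j$, $r_j=2$ and $\zeta_j=0$. Apply Proposition 3.2 to these data, which do not depend on $H$.

If every $1/z_j$ is a positive integer multiple of $2\pi$, there is an admissible curve to $v(z)$ with defect zero. First move $w_j$ to $z_j$ while $\sigma=0$. Then put

$$\zeta_j=z_j(e^{i\sigma/z_j}-1),\qquad r_j=(4\sigma^2-|\zeta_j|^2)^{1/2}.$$

The variations are at most $\Lambda$, because $|d\zeta_j/d\sigma|=1$ and $|dr_j/d\sigma|\le3$.

Conversely, consider an admissible curve to $v(z)$ with defect at most $\delta\in(0,1]$. Fix $j$ with $z_j\neq0$ and omit the index. Choose $t_0$ with $\sigma(t_0)=\sqrt\delta$. Integration by parts in $dw=\sigma^{-1}(\sigma\,dw)$ gives $w=z+O(\sqrt\delta)$ on $[t_0,1]$. The second form gives $\zeta(t_0)=O(\sqrt\delta)$. The third form then gives

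$$\Delta(t):=\int_{t_0}^t\big(z\,d\zeta-i(\zeta+z)\,d\sigma\big)=O(\sqrt\delta).$$

We have $d\big((\zeta+z)e^{-i\sigma/z}\big)=z^{-1}e^{-i\sigma/z}d\Delta$. By parts, the integral of this over $[t_0,1]$ is $O(\sqrt\delta/z^2)$. Since $\zeta(1)=0$, we obtain

$$\operatorname{dist}(1/z_j,\,2\pi\mathbb Z)=O\big(\sqrt\delta\,|z_j|^{-3}\big). \tag{10}$$

Let $P\mapsto z(P)$ be a rational affine left inverse of $z\mapsto P_{v(z)}$. With $z=z(P)$, define the following polynomials in $P$:

$$\varepsilon^2=\|P-P_{v(z)}\|^2,\qquad h=z_0z_1\cdots z_k,\qquad q=h^dH(z_0/z_1,\dots,z_0/z_k),$$

$$\beta=1-10^4(z_0-0.16)^2-(z_1^2+\dots+z_k^2)/k.$$

Let $\|H\|\ge1$ be the sum of the absolute values of the coefficients of $H$, and put

$$f_H=\varepsilon^2+q^2-c_1\|H\|^{-72}h^{72(d+4)}\beta .$$

Here $c_1>0$ is a small rational constant which does not depend on $H$.

Suppose that $H$ has a root $(n_1,\dots,n_k)$ in positive integers. Take $z_0=1/(2\pi)$ and $z_j=1/(2\pi n_j)$. Then $P_{v(z)}\in\overline{\mathcal P}_m$. At this matrix $\varepsilon=q=0$, $h\ne0$ and $\beta>0$, so $f_H<0$. By continuity, $f_H$ is negative somewhere on $\mathcal P_m$.

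Suppose that $H$ has no integer root, and let $P\in\mathcal P_m$. If $\beta\le0$ or $h=0$, then $f_H(P)\ge0$. Otherwise $z_0\in(0.15,0.17)$ and all $|z_j|\le\sqrt k$. So $h$ is bounded and $1/|z_j|=O(1/|h|)$. Let $c_2>0$ be a small constant, and assume first that

$$\varepsilon^{1/36}\le c_2|h|^{d+4}/\|H\|. \tag{11}$$

Proposition 3.2 (b) and (10) give integers $n_j$ with $1/z_j=2\pi n_j+O(\varepsilon^{1/36}|h|^{-3})$. Then $n_0=1$, and $z_0/z_j=n_j+O(\varepsilon^{1/36}h^{-4})$. Between these points the gradient of $H$ is $O(\|H\|\,|h|^{-d})$, and $|H(n_1,\dots,n_k)|\ge1$. If $c_2$ is small enough, it follows that $q^2\ge h^{2d}/4$.

If (11) fails, then $\varepsilon^2\ge(c_2/\|H\|)^{72}h^{72(d+4)}$. In both cases $f_H(P)\ge0$, provided that $c_1$ is small enough.

Thus $f_H\ge0$ on $\mathcal P_m$ if and only if $H$ has no integer root. $\square$

**Remark 4.5** *Smaller classes of processes*

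The proofs apply to every subclass of $\mathcal P_m$ in which the construction of Section 3.2 can be carried out. In particular, all results of this section remain true if $Z$ is required to be constant and $X,X'$ to move only upwards. Proposition 2.3 therefore fails as soon as one binary component may return to its earlier state.

They also hold for a graph whose components are all binary. Replace each of $X$ and $X'$ by a group of binary components which depend on one another and on $U$. Identify $\Omega$ with the resulting cube so that all states with first coordinate $1$ are dummy states. To apply $g\ne1$, first sweep this half of the cube into $\partial$ along a spanning tree. Then route each move $x\to xg$ through the emptied half. //

## 5 Discussion

A local independence graph imposes only linear restrictions on the intensities. After discretization, these restrictions can be as complicated as the halting problem. Conditional independences of the discretized process remain useful necessary conditions. However, for the graph in Figure 1 and large $m$, no finite list of additional polynomial constraints completes them. Since the proofs use only the path $Z\to U$ and the fork at $U$, the difficulty does not come from cycles in the graph.

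The scope of the results should be kept in mind. The required number of states is large, and we have not tried to minimize it. Time-varying intensities are used throughout the construction. The matrices in Theorem 4.2 are singular, so they can be approximated but are never attained exactly. We make no claim about deciding exact membership for a nonsingular matrix. Nor do the theorems rule out computing the deviance to a prescribed positive accuracy.

Whether such approximate computation is always possible is a natural next question. Another is to determine exactly which graphs have a semialgebraic discretized model for all state spaces.

## Appendix

Proof of Lemma 4.1:

Consider the pairs $(q,a)\in\mathbb Z\times\mathbb Z^d$ with $q\ge1$ such that the closed ball with centre $a/q$ and radius $3d/q$ misses $C$. By compactness of the ball, these pairs form a recursively enumerable set. So they are the projection of the integer roots of an integer polynomial $H(q,a,l)$. Write $u=(q,a,l)\in\mathbb Z^k$ and

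$$R(u,z)=|qz-a|^2-d+(d+2)H(u)^2.$$

If $z\in C$, then $R(u,z)\ge2$ for all $u\in\mathbb Z^k$. If $z\notin C$, take $q$ large and $a$ nearest to $qz$. This gives a point $u^*\in\mathbb Z^k$ with $R(u^*,z)<0$.

For $u\in\mathbb R^k$ and $p\in[-4,4]$ let

$$e=\Big(\sin^2p+\sum_i\sin^2(pu_i)\Big)^{1/2}.$$

If $|p|\ge2$, then $\big||p|-\pi\big|\le2e$, and hence $\operatorname{dist}(u_i,\mathbb Z)\le(1+|u_i|)e$. Put $K(u)=K_0(1+|u|^2)^{K_0}$ with a large integer $K_0$. Then $|R|\le K^2$ for all $z\in[0,1]^d$. By the mean value theorem, $R\ge2-Ke$ whenever $z\in C$ and $|p|\ge2$. Define

$$F(u,p,z)=p^2R(u,z)+16K(u)^2e^2.$$

Let $z\in C$. For $|p|\ge2$ we have $F\ge p^2(2-Ke+K^2e^2)\ge0$. For $|p|\le2$ we have $e^2\ge p^2/5$, and again $F\ge0$. If instead $z\notin C$, then $F(u^*,\pi,z)<0$.

Now put $p(t)=4\sin t$ and $u_i(t)=t\sin(t^{2i+1})$. We show that $(u^*,\pi)$ is a limit point of this curve as $t\to\infty$. Fix $\delta>0$ and let $N$ be large. Start with an interval of fixed length in $[N,2N]$ on which $|p-\pi|\le\delta$.

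Suppose that an interval of length at least a constant times $N^{-(2i-1)}$ has been chosen. On it, $t^{2i+1}$ increases by more than $2\pi$, so $u_i$ takes the value $u_i^*$. Since $u_i'=O(N^{2i+1})$, we have $|u_i-u_i^*|\le\delta$ on a subinterval of length at least a constant times $N^{-(2i+1)}$. Induction on $i$ proves the claim.

It follows that

$$\rho(t)=\frac1{1+tF(u(t),p(t),z)}$$

stays in $(0,1]$ if $z\in C$ and explodes in finite time otherwise.

Let $\psi$ consist of $z$, $t$, $\rho$, and the sines and cosines of $t^{2i+1}$ for $0\le i\le k$, of $p(t)$, and of $p(t)u_i(t)$ for $1\le i\le k$. The derivative of each coordinate is an integer polynomial in $\psi$. Apart from $z$, all initial values are $0$ or $1$. This gives (8) with the stated properties. $\square$

## References

AALEN, O.O., RØYSLAND, K., GRAN, J.M., KOUYOS, R., LANGE, T., 2016: Can we believe the DAGs? A comment on the relationship between causal DAGs and mechanisms. *Stat. Methods Med. Res.*, 25, 2294–2314.

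CUBITT, T.S., EISERT, J., WOLF, M.M., 2012: The complexity of relating quantum channels to master equations. *Comm. Math. Phys.*, 310, 383–418.

DIDELEZ, V., 1999: Local independence graphs for composable Markov processes. Sonderforschungsbereich 386, Paper 158, University of Munich.

DIDELEZ, V., 2008: Graphical models for marked point processes based on local independence. *J. R. Stat. Soc. B*, 70, 245–264.

GEIGER, D., MEEK, C., 1999: Quantifier elimination for statistical problems. *Proc. 15th Conference on Uncertainty in Artificial Intelligence*, 226–235.

GOODMAN, G.S., 1970: An intrinsic time for non-stationary finite Markov chains. *Z. Wahrsch. verw. Gebiete*, 16, 165–180.

HÀN, H., KIWI, M., PAVEZ-SIGNÉ, M., 2022: Quasi-random words and limits of word sequences. *European J. Combin.*; arXiv:2003.03664.

HATAMI, H., NORINE, S., 2011: Undecidability of linear inequalities in graph homomorphism densities. *J. Amer. Math. Soc.*, 24, 547–565.

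JOHANSEN, S., 1973: The bang-bang problem for stochastic matrices. *Z. Wahrsch. verw. Gebiete*, 26, 191–195.

LI, C.T., 2023: Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inform. Theory*, 69, 3493–3510.

MATIYASEVICH, Y.V., 1993: *Hilbert's tenth problem*. MIT Press.

MOGENSEN, S.W., HANSEN, N.R., 2020: Markov equivalence of marginalized local independence graphs. *Ann. Statist.*, 48, 539–559.

NODELMAN, U., SHELTON, C.R., KOLLER, D., 2002: Continuous time Bayesian networks. *Proc. 18th Conference on Uncertainty in Artificial Intelligence*, 378–387.

RICHARDSON, D., 1968: Some undecidable problems involving elementary functions of a real variable. *J. Symbolic Logic*, 33, 514–520.

ROBERT, L., 2026: Bang–bang representation of 3×3 embeddable stochastic matrices. arXiv:2608.08242.

SCHWEDER, T., 1970: Composable Markov processes. *J. Appl. Prob.*, 7, 400–410.

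SEKI, S., 2012: Absoluteness of subword inequality is undecidable. *Theoret. Comput. Sci.*, 418, 116–120.
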